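# Truthful Budget-Feasible Procurement for Arbitrary Valuations with a Constant-Factor Larger Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Budget-feasible mechanisms let a buyer procure from strategic sellers without ever exceeding a budget. Their constant-factor guarantees rest on restrictions on the buyer's valuation, such as submodularity or subadditivity. Learned menu mechanisms drop these restrictions and remain exactly truthful and budget feasible, but they have no guarantee on value. We show that a constant-factor increase in the budget removes the need for any restriction. For independent uniform costs, **every** valuation and every budget $B$, a deterministic truthful mechanism that never pays more than $O(B/\varepsilon)$ obtains a $1-\varepsilon$ fraction of the expected value of an omniscient buyer with budget $B$. The constant is independent of the valuation and of the number of sellers, and the result extends to a broad class of non-identical distributions. It rests on an imitation theorem: a descending clock auction can reproduce the winner distribution of any selection rule exactly, while paying in expectation a constant times that rule's cost. Without extra budget, even an $\omega(1/n)$ fraction of the optimum is unattainable. Our results concern existence, and the constant we prove is very large.

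## 1 Introduction

In budget-constrained procurement, a buyer with a valuation $V$ over sets of sellers must decide whom to hire without knowing their costs. Following Singer [1], one asks for a truthful mechanism whose payments never exceed the budget. The benchmark is a buyer who knows all costs and pays only those.

The theory of this problem is largely a theory of complement-free valuations [1–7]. Many purchases are not of that kind: a route needs all of its links, and a project needs all of its skills. Chen et al. [8] recently proposed BFMNet, which learns menus that are exactly truthful and budget feasible for any valuation. They compare it empirically with the omniscient optimum under independent uniform, Beta and mixture costs. This raises a basic question. *When the valuation is unrestricted, can any such mechanism compete with that optimum?*

The hard budget is the obstacle. With uniform costs, a sealed-bid auction can buy the cheapest set from any family while paying twice its cost on average [9]. But cancelling the purchase when the total is too high destroys truthfulness, because a winner's bid affects the other winners' payments. Rejecting just a few winners does not help either, since with complements one missing seller can destroy all value.

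A descending clock auction can be cancelled without harming incentives [10]. Its weakness is that every price reduction risks losing a seller who later turns out to be needed. We show that managing this risk costs only a constant factor, whatever the combinatorial structure. Our contributions are as follows.

- **Imitation.** For any rule that selects sellers with full knowledge of their costs, we construct a clock auction with the same winner distribution. Its expected payment is at most a constant times the rule's expected cost (Theorem 1).
- **Arbitrary valuations.** A deterministic clock auction with hard budget $O(B/\varepsilon)$ obtains a $1-\varepsilon$ fraction of the expected omniscient value at budget $B$ (Theorem 2). The valuation need not even be monotone. All cost distributions tested in [8] are covered.
- **Necessity.** The guarantee fails without extra budget, without a condition on the distributions, and for divisible items (Theorem 3).

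## 2 Related Work

**Budget-Feasible Mechanisms.** Constant approximations are known for additive and submodular valuations [1, 3, 5]. Subadditive valuations were first treated by Dobzinski et al. [2]. Bei et al. [4] obtained constants for XOS valuations and, in the Bayesian setting, for subadditive ones. Balkanski and Hartline [11] studied Bayesian posted prices, and budget-feasible clock auctions were developed in [6]. Recent work improves the submodular constants [7] and considers other objectives [12]. To our knowledge, no constant guarantee was known for unrestricted valuations, even with uniform costs and a constant-factor larger budget. Comparing against a benchmark with fewer resources is in the spirit of Bulow and Klemperer [13].

**Clock Auctions and Frugality.** Milgrom and Segal [10] showed that clock auctions are obviously strategyproof and weakly group-strategyproof, and can incorporate a budget. For welfare in forward auctions with $k$ maximal feasible sets, Feldman et al. [14] gave an $O(\log\log k)$ approximation; see also [15]. The frugality literature shows that truthful purchase of complements can require overpayment that grows with the instance [16, 17]. Janson and Sorkin [18] analyzed VCG payments under uniform costs. Our bound holds for clock auctions and for every set system.

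**Localization and Planting.** The update in our auction is a discrete variant of the negative-fields localization of Chen and Eldan [19], which was introduced to study mixing times. Our analysis uses a planted model, as in the proof of the spread lemma by Mossel et al. [20]. Frankston et al. [21] used spread measures to bound the expected minimum cost in general set systems. The use of localization as an auction, and the information inequality that bounds its payments, are new to our knowledge.

## 3 Preliminaries

Each seller $i\in[n]$ owns one indivisible item and has a private cost $c_i$. The buyer has a budget $B>0$ and a valuation $V:2^{[n]}\to\mathbb R_{\ge0}$ with $V(\emptyset)=0$. Nothing else is assumed about $V$. Writing $c(S)=\sum_{i\in S}c_i$, the benchmark is
$$\mathrm{OPT}_B=\max\{V(S):c(S)\le B\}.$$

A mechanism maps bids to a winner set and nonnegative payments. We require three properties at every bid profile and for every outcome of the mechanism's coins.

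- **Individual Rationality (IR):** a truthful seller has nonnegative utility.
- **Dominant-Strategy Incentive Compatibility (DSIC):** truthful bidding is optimal whatever the others bid.
- **Budget Feasibility at $B'$:** the payments sum to at most $B'$.

Costs are independent, with known continuous distribution functions $F_i$ and quantile functions $\kappa_i$. We write $c_i=\kappa_i(u_i)$, where the $u_i$ are independent and uniform on $[0,1]$.

**Definition 1.** For $K\ge1$, the distribution $F_i$ is *$K$-tame* if there are $a_i\ge0$, $d_i>0$ and $g_i\in[1/K,1]$ such that, for all $q\in(0,1]$,
$$\varphi_i(q)\le\kappa_i(q)\le K\varphi_i(q),\qquad\text{where }\ \varphi_i(q)=a_i+w_i(q),\quad w_i(q)=d_iq^{g_i}.$$

The uniform distribution on any interval of nonnegative costs is $1$-tame. A density that varies by a factor at most $K$ on such an interval is $K$-tame. The distributions $\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta\in[1,2]$ are $O(1)$-tame, with $g_i=1/\alpha$. The parameters $a_i,d_i$ may differ arbitrarily between sellers. Conditioning on $u_i\le q_0$ preserves $K$-tameness, with $w_i(q)$ replaced by $w_i(q_0q)$.

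## 4 Budget-Feasible Procurement Through Imitation

Section 4.1 recalls why clock auctions can be cancelled. Section 4.2 constructs an auction with low expected payment. Section 4.3 turns it into a mechanism with a hard budget.

### 4.1 Clock Auctions as Menus

A *clock auction* starts seller $i$ at price $\kappa_i(1)$ and adaptively offers lower prices. A seller who refuses an offer leaves for good. At the end, the buyer chooses winners among the remaining sellers and pays each her last accepted price. An infinite run buys nothing.

Fix the coins and the other bids, and consider the run in which $i$ accepts every offer. If she loses in this run, she loses with every bid. Otherwise she wins at some price $p$, and she wins at that price exactly when her bid is at most $p$. She therefore faces the self-bid-independent menu $\{(0,0),(1,p)\}$, the form used for indivisible items in [8]. Every clock auction is thus DSIC and IR. This includes an auction that buys nothing whenever its final prices sum to more than $B'$.

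### 4.2 The Imitation Auction

Let $\nu$ be a distribution on subsets $S\subseteq[n]$. The auction $\mathcal A(\nu)$ maintains a distribution $\pi$, initially $\nu$, with marginals $m_i=\pi(i\in S)$. Each seller is *open*, *selected* or *dropped*, and has a *level* $q_i$ and a price $\kappa_i(q_i)$. Initially all sellers are open at level $1$.

Set $\eta=1/1500$, choose any $\tau_0\ge\max_iw_i(1)$, and let $\tau_r=2^{-r}\tau_0$. In round $r=0,1,2,\dots$, repeat the first applicable step below until neither applies. Always use the eligible seller of least index.

1. **Pin.** Suppose an open seller $i$ has $w_i(q_i)>\tau_r/2$ and $m_i>\eta$. With probability $m_i$, select her and set $\pi\leftarrow\pi(\cdot\mid i\in S)$. Otherwise drop her and set $\pi\leftarrow\pi(\cdot\mid i\notin S)$.
2. **Test.** Suppose an open seller $i$ has $w_i(q_i)>\tau_r$. Halve $q_i$ and offer her $\kappa_i(q_i)$. If she refuses, drop her and set $\pi\leftarrow\pi(\cdot\mid i\notin S)$. If she accepts, set
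$$\pi\leftarrow2\pi-\pi(\cdot\mid i\notin S).$$

The auction ends when no seller is open, and the selected sellers win. A tested seller has $m_i\le\eta\le1/2$, so the last update gives a probability distribution.

**Theorem 1 (Imitation).** *There is an absolute constant $C_0$ such that the following holds. Let the costs be independent and $K$-tame. Let $S$ be a random set with law $\nu$, jointly distributed with the costs in any way. Then $\mathcal A(\nu)$ makes at most $2n$ offers in expectation, its winner set has law $\nu$, and*
$$\mathbb E[\text{total payment}]\le C_0K^2\,\mathbb E\sum_{i\in S}\varphi_i(u_i)\le C_0K^2\,\mathbb E[c(S)].$$

In particular, take $S$ to be the cheapest member of any family of feasible sets. Then a clock auction buys a member of the family almost surely, at $O(K^2)$ times the expected minimum cost.

The proof is in Appendix A, and its idea is as follows. Suppose sellers are selected at levels $Q_i$ far above the quantiles $u_i$ at which the benchmark buys them. Then the list of selected sellers carries more information about $S$ than their own answers explain, by about $\ln(Q_i/u_i)$ each. We charge this excess to fluctuations of the marginals $m_i$. The potential $\sum_iw_i(q_i)m_i^2$ bounds those fluctuations, over all rounds together, by the payment itself. Hence the payment-weighted average of $\ln(Q_i/u_i)$ is bounded.

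### 4.3 Screening for Exact Budget Feasibility

**Theorem 2 (Arbitrary Valuations).** *There is an absolute constant $C$ such that the following holds. Let the costs be independent and $K$-tame. For every $V$, $B>0$ and $\varepsilon\in(0,1)$, there is a deterministic clock auction that is DSIC, IR and budget feasible at $CK^4B/\varepsilon$, and that satisfies*
$$\mathbb E[V(\text{winners})]\ge(1-\varepsilon)\,\mathbb E[\mathrm{OPT}_B].$$

It is not enough to imitate the optimal set and cancel expensive runs. Those runs are rare, but they might carry most of the value. Instead, the mechanism first screens the sellers with posted prices. It then targets the highest value that the survivors can supply at low expected cost, imitates the cheapest way of supplying it, and cancels if necessary. Appendix B shows that a single screening level serves all value scales at once.

## 5 Necessity of the Assumptions

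The following bounds apply to all DSIC and IR mechanisms, including randomized sealed-bid ones. They are proved in Appendix C.

**Theorem 3 (Necessity).** *In (a) and (b), let $V([n])=1$ and $V(S)=0$ for all other $S$.*

*(a) Let costs be uniform on $[0,1]$. Every mechanism with budget $1$ has expected value at most $(4/n)\,\mathbb E[\mathrm{OPT}_1]$.*

*(b) Let $F_i(c)=c^{1/n}$ on $[0,1]$. Then $\mathbb E[\mathrm{OPT}_{10}]\ge0.9$, but every mechanism with budget $B'$ has expected value at most $1/2+3B'/n$.*

*(c) Let one seller own a divisible item with cost uniform on $[0,L]$, where $L\ge1$, and let a fraction $x$ have value $x$. Every mechanism with budget $B'$ obtains at most a $B'/(1+\ln L)$ fraction of the expected fractional optimum at budget $1$.*

## 6 Discussion and Future Work

Under tame independent costs, private information, dominant strategies and a hard budget together cost only a constant factor in money, even with arbitrary complements. The two-option menus over which [8] optimizes are rich enough to achieve this.

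**Limitations.** Our proof gives $C_0=10e^{102000}$, which we have not tried to optimize. The auction needs the priors and the marginals of $\pi$. It makes few offers, but we do not claim that it runs in polynomial time, or that gradient training finds it.

**Future Work.** The best constant in Theorem 1 is open. It is also open whether a constant budget factor suffices for $\varepsilon=0$, and whether Theorem 1 extends to bounded exponents $g_i>1$.

## A Payment Bound for the Imitation Auction

This appendix proves Theorem 1. Entropy $H$ and mutual information $I$ use natural logarithms, and $x^\pm=\max(\pm x,0)$.

### A.1 The Planted Model

Given the history, an open seller's quantile is uniform on $[0,q_i]$. So every test is refused with probability $1/2$. Each seller therefore receives at most two offers in expectation, and the auction ends almost surely.

We generate the same transcript in a second way. Draw $(u,S)$ from the joint law in Theorem 1, and run the auction using only $S$ and fresh coins:

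- A pin selects $i$ exactly when $i\in S$.
- A test is accepted with probability $1$ if $i\in S$, and with probability $\frac{1-2m_i}{2(1-m_i)}$ otherwise.

By induction and Bayes' rule, $\pi$ is always the conditional law of $S$ given the history. Indeed, given the history, a pin selects with probability $m_i$, a test is accepted with probability $1/2$, and the posteriors are the stated updates. The transcript thus has the same law as in the real auction. Its winner set is $S$, which proves that the winners have law $\nu$.

We work in this model for the rest of Appendix A. Here $u$ is only the benchmark's cost profile, and the transcript is independent of $u$ given $S$. Each $m_i$ is a martingale. If $\xi=\pm1$ records acceptance or refusal of a test of $i$, that test changes $m_i$ by $m_i\xi$, and
$$\mathbb E[\xi\mid\text{history},S]=\frac{\mathbf 1_{i\in S}-m_i}{1-m_i}.\tag{1}$$

We use two properties of the schedule.

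**(P1)** A seller pinned in round $r$ has $\tau_r/2<w_i(q_i)\le2\tau_r$.

**(P2)** At the end of any round $r$, every unselected seller who has been tested has $m_i\le\eta$.

Property (P1) holds because every open seller has $w_i(q_i)\le\tau_r$ when round $r$ ends, and $w_i(1)\le\tau_0$. For (P2), a dropped seller has $m_i=0$. An open seller who has been tested has $w_i(q_i)>\tau_r/2$, since $w_i(q/2)\ge w_i(q)/2$. She would thus be pinned if $m_i>\eta$.

For $i\in S$, let $Q_i$ be her final level, let $\ell_i=\ln(Q_i/u_i)$, and let $t_i=\tau_r$ for the round $r$ in which she is selected. Define the finite quantities
$$T=\mathbb E\sum_{i\in S}t_i,\quad R=\mathbb E\sum_{i\in S}w_i(u_i),\quad P=\mathbb E\sum_{i\in S}t_i\ell_i^+,\quad N=\mathbb E\sum_{i\in S}t_i\ell_i^-.$$
Our goal is $T=O(KR)$. By (P1) and $g_i\le1$,
$$t_i\le2w_i(Q_i)\le2e^{\ell_i^+}w_i(u_i).\tag{2}$$
If $u_i>Q_i$, then $\ell_i^-\le K\ln\frac{w_i(u_i)}{w_i(Q_i)}\le\frac{Kw_i(u_i)}{e\,w_i(Q_i)}$. Hence
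$$N\le KR.\tag{3}$$

Let $A_r$ be the list of sellers selected by the end of round $r$, together with their levels. For $i\in S$,
$$\sum_{r:\,i\in A_r}\tau_r=2t_i.\tag{4}$$
Put
$$L_r=\mathbb E\sum_{i\in A_r}\ln\frac1{Q_i},\qquad J_r=I(A_r;S)-L_r,\qquad G_r=H(A_r\mid S).$$
For a fixed instance there are $O(r+1)$ steps through round $r$, so all series over $r$ below converge absolutely.

### A.2 Two Entropy Estimates

**Lemma 1.** $\sum_r\tau_rJ_r\ge P-4N-3T$.

*Proof.* The function $f(y)=\frac13\min(y^{-1/2},y^{-2})$ integrates to $1$ on $(0,\infty)$. So, for each value of $A_r$, the product $\prod_{i\in A_r}f(u_i/Q_i)/Q_i$ is a sub-probability density for $u$ on $[0,1]^n$. Since $u$ is uniform, data processing and Gibbs' inequality give
$$I(A_r;S)\ge I(A_r;u)\ge L_r+\mathbb E\sum_{i\in A_r}\Big(\tfrac12\ell_i^+-2\ell_i^--\ln3\Big).$$
Multiply by $\tau_r$, sum, and use (4). □

**Lemma 2.** $\sum_r\tau_rG_r\le6P+2N+5T+4R$.

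*Proof.* We have $G_r=H(A_r\mid S,u)$, which we bound by a cross-entropy. For $i\in S$, let $p_{i,r}=\min\{1,(w_i(u_i)/\tau_r)^2\}$. Give the outcome "$i\notin A_r$" weight $1/(1+p_{i,r})$. Give the outcome "$i\in A_r$ at level $Q$" weight
$$\frac{p_{i,r}}{1+p_{i,r}}\cdot\frac13e^{-|\ln(Q/u_i)|}.$$
These weights sum to at most $1$, because levels are powers of two and $\sum_{k\in\mathbb Z}2^{-|k-x|}\le3$ for every real $x$.

If $i\in A_r$, then $\tau_r\le t_i$, so (2) gives $\ln(1/p_{i,r})\le\ln4+2\ell_i^+$. Gibbs' inequality for the product of the weights yields
$$G_r\le\mathbb E\sum_{i\in S}p_{i,r}+\mathbb E\sum_{i\in A_r}\big(3\ell_i^++\ell_i^-+\ln12\big).$$
Splitting at $\tau_r=w_i(u_i)$ shows that $\sum_r\tau_rp_{i,r}\le4w_i(u_i)$. Now use (4). □

### A.3 The Information Inequality

Stop the run at the end of round $r$. Let $\Delta_{i,k}^{(r)}$ be the change in $m_i$ from just after the $k$-th test of $i$ until just before her next test, or until the stop if there is no next test. Set it to $0$ if the stopped run has no $k$-th test of $i$. Define
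$$Z_r=\sum_{i,k}\mathbb E\big[(\Delta_{i,k}^{(r)})^2\big],\qquad\Pi_r=\mathbb E[\text{number of pins through round }r].$$

**Lemma 3.** $\sum_r\tau_rZ_r\le8T$ *and* $\sum_r\tau_r\Pi_r\le2T/\eta$.

*Proof.* A pin in round $r$ contributes $2\tau_r$ to the second sum. With conditional probability more than $\eta$, it contributes $\tau_r$ to $\sum_{i\in S}t_i$. This proves the second bound.

For the first, define $\Delta_{i,k}$ in the same way for the unstopped run, and consider the bounded process $\Psi_i=w_i(q_i)m_i^2$. A test of $i$ at level $q$ changes its conditional expectation from $w_i(q)m_i^2$ to $2w_i(q/2)m_i^2$, which is no smaller. Between her tests, $q_i$ is fixed and $m_i$ is a martingale. Thus the interval after her $k$-th test raises $\mathbb E\Psi_i$ by $w_i(2^{-k})\,\mathbb E\Delta_{i,k}^2$. The final value of $\Psi_i$ is $w_i(Q_i)$ if $i\in S$ and $0$ otherwise. By (P1),
$$\sum_{i,k}w_i(2^{-k})\,\mathbb E\Delta_{i,k}^2\le\mathbb E\sum_{i\in S}w_i(Q_i)\le2T.\tag{5}$$

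By optional stopping, $\Delta^{(r)}_{i,k}$ is the conditional expectation of $\Delta_{i,k}$ given the stopped run, so its second moment is no larger. It vanishes unless $\tau_r<w_i(2^{1-k})\le2w_i(2^{-k})$. These values of $\tau_r$ sum to at most $4w_i(2^{-k})$, and (5) finishes the proof. □

The next lemma is the main step.

**Lemma 4.** *For every $r$, we have* $7J_r\le G_r+4096Z_r+6\Pi_r$.

*Proof.* Stop the run at the end of round $r$, and write $A=A_r$.

**Step 1: the chain rule.** Let $\xi_s$ be the outcome of step $s$ and $h_s$ the preceding history, padding short runs with idle steps. Since $A$ is a function of the transcript,
$$H(A)=\sum_sI(A;\xi_s\mid h_s),\qquad H(A\mid S)=\sum_sI(A;\xi_s\mid h_s,S).$$
We compare the two sums one history $h$ at a time. A pin contributes between $0$ and $\ln2$ to each.

For a test, put $\delta=\mathbb E[\xi\mid h,A]$ and $\beta=\mathbb E[\xi\mid h,S]$. Since $\xi$ is a fair coin given $h$, the contribution to $H(A)$ is
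$$\mathbb E[\ln(1+\delta\xi)\mid h]\ge\tfrac12\mathbb E[\delta^2\mid h],$$
by Pinsker's inequality. Next, $\Pr(\xi\mid h,S)\frac{1+\delta\xi}{1+\delta\beta}$ is a probability distribution for $\xi$ that depends only on $(h,S,A)$. Its denominator is almost surely positive. By Gibbs' inequality, the contribution to $H(A\mid S)$ is at least
$$\mathbb E\Big[\ln\frac{1+\delta\xi}{1+\delta\beta}\,\Big|\,h\Big].$$
So the test contributes at most $\mathbb E[\ln(1+\delta\beta)\mid h]$ to $I(A;S)$.

If the tested seller belongs to $A$, then $\xi=\delta=\beta=1$. Such a seller is tested $\log_2(1/Q_i)$ times. These tests therefore account for exactly $L_r$ in each of $\mathbb E\sum\ln(1+\delta\xi)$ and $\mathbb E\sum\ln(1+\delta\beta)$. Define
$$E_i=\mathbb E\Big[\mathbf 1_{i\notin A}\sum_{\text{tests of }i}\delta\beta\Big],\qquad D_i=\mathbb E\Big[\mathbf 1_{i\notin A}\sum_{\text{tests of }i}\delta^2\Big].$$
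Pinsker's inequality holds conditionally on $(h,A)$, and $\ln(1+x)\le x$. Hence
$$J_r\le\Pi_r\ln2+\sum_iE_i,\qquad\tfrac12\sum_iD_i\le H(A)-L_r=J_r+G_r.\tag{6}$$

It suffices to prove, for each $i$, that
$$E_i\le\frac{D_i}{16}+512\sum_k\mathbb E\big[(\Delta^{(r)}_{i,k})^2\big].\tag{7}$$
Indeed, (6) and (7) give $J_r\le(J_r+G_r)/8+512Z_r+\Pi_r\ln2$, which implies the lemma.

**Step 2: one seller.** Fix $i$, and write $D=D_i$, $\Delta_k=\Delta_{i,k}^{(r)}$ and $Z=\sum_k\mathbb E\Delta_k^2$. Now let $k$ index her tests, with outcomes $\xi_k$ and biases $\delta_k$. Let $\mu_k$ be the value of $m_i$ just before test $k$, and $\mu_*$ its value at the stop. Put $\gamma_k=\delta_k/(1-\mu_k)$. Quantities attached to a test that does not occur are $0$.

Let $\chi_k$ indicate that test $k$ occurs and $i\notin A$. Let $\mathcal G_k$ be generated by $A$ and the history before test $k$, using the whole stopped run if there is no such test. The $\mathcal G_k$ increase, the variables $\chi_k,\mu_k,\delta_k$ are $\mathcal G_k$-measurable, and $\mathbb E[\xi_k\mid\mathcal G_k]=\delta_k$.

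Using (1) and conditioning on the stopped run, we obtain
$$E_i=\mathbb E\sum_k\chi_k\gamma_k(\mu_*-\mu_k).$$
When $\chi_k=1$, both $\mu_k$ and $\mu_*$ lie in $[0,\eta]$, by the test rule and (P2).

Let $\sigma$ be the first $k$ with $\chi_k=1$ and $|\delta_k|>1/2$, or $\infty$ if there is none. Then $\Pr(\sigma<\infty)\le4D$. Call a test with $\chi_k=1$ *early* if $k<\sigma$, and *late* otherwise. Both events lie in $\mathcal G_k$.

**Step 3: late tests.** The seller refuses at most once, so
$$\mathbb E\sum_{k\text{ late}}\frac{1-\delta_k}2\le\Pr(\sigma<\infty)\le4D.$$
Since $1\le2(1-\delta)+\delta^2$, the expected number of late tests is at most $17D$. Each contributes at most $\eta/(1-\eta)$. Their total contribution to $E_i$ is at most $18\eta D$.

**Step 4: early tests.** Let $e_k$ indicate that test $k$ is early. Put $\Gamma_k=\gamma_1+\dots+\gamma_k$, with $\Gamma_0=0$. An early test is accepted with conditional probability at most $3/4$, and $e_{k+1}\le e_k\mathbf 1_{\xi_k=1}$. Hence, in $L^2$ norm,
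$$\|e_{k+1}\Gamma_{k+1}\|_2\le\frac{\sqrt3}2\|e_k\Gamma_k\|_2+\frac{\|\chi_{k+1}\delta_{k+1}\|_2}{1-\eta}.$$
Take the $\ell^2$ norm over $k$. Since $(1-\eta)(1-\sqrt3/2)\ge1/8$,
$$\sum_k\mathbb E[e_k\Gamma_k^2]\le64D.\tag{8}$$

From just before test $k$ until the next test or the stop, $m_i$ changes by $\mu_k\xi_k+\Delta_k$. Summation by parts gives
$$\sum_ke_k\gamma_k(\mu_*-\mu_k)=\sum_ke_k\Gamma_k\mu_k\xi_k+\sum_ke_k\Gamma_k\Delta_k+\mathbf 1_{\sigma<\infty}\Gamma_{\sigma-1}(\mu_*-\mu_\sigma).$$
We bound the three expectations by Cauchy–Schwarz and (8).

- In the first, conditioning on $\mathcal G_k$ replaces $\xi_k$ by $\delta_k$. The result is at most $8\eta D$.
- The second is at most $8\sqrt{DZ}\le D/32+512Z$.
- The third is at most $\eta\sqrt{64D\cdot\Pr(\sigma<\infty)}\le16\eta D$.

Together with Step 3, this gives $E_i\le(42\eta+1/32)D+512Z$. Since $42\eta\le1/32$, (7) follows. □

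### A.4 Proof of Theorem 1

Multiply Lemma 4 by $\tau_r$ and sum over $r$. Lemmas 1–3 give
$$7(P-4N-3T)\le6P+2N+5T+4R+32768T+18000T.$$
By (3), it follows that $P\le34KR+51000T$.

Let $\Lambda=102000$. Applying (2) when $\ell_i^+\le\Lambda$, we have in all cases
$$t_i\le2e^\Lambda w_i(u_i)+t_i\ell_i^+/\Lambda.$$
Therefore $T\le2e^\Lambda R+34KR/\Lambda+T/2$, and so $T\le5e^\Lambda KR$. By tameness and (P1), the expected payment is
$$\mathbb E\sum_{i\in S}\kappa_i(Q_i)\le K\Big(\mathbb E\sum_{i\in S}a_i+2T\Big)\le10e^\Lambda K^2\,\mathbb E\sum_{i\in S}\varphi_i(u_i).\qquad\square$$

## B Value Guarantee Under a Hard Budget

This appendix proves Theorem 2. From here on, $u$ denotes the sellers' actual quantiles.

Begin by offering each seller $\kappa_i(q)$, for the largest $q\le1$ with $w_i(q)\le B$. A seller who refuses has cost above $B$, so her departure does not change $\mathrm{OPT}_B$. Condition on the set of survivors, whose costs remain independent and $K$-tame. It suffices to prove the theorem for each conditional instance. We may thus assume that $w_i(1)\le B$ for all $i$, and take $\tau_0=B$. Set
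$$C_1=C_0K^2,\qquad B_1=4C_1B,\qquad B_2=12B_1/\varepsilon,\qquad B'=8C_1B_2=384C_0^2K^4B/\varepsilon.$$

A *state* $(W,q)$ consists of a set $W$ of remaining sellers and their levels. In this state, the $u_i$ for $i\in W$ are independent and uniform on $[0,q_i]$. For $v>0$, define
$$X_v(W)=\min\Big\{\sum_{i\in S}\varphi_i(u_i):S\subseteq W,\ V(S)\ge v\Big\},$$
with $\min\emptyset=\infty$. Let $Y_v(W,q)$ be its expectation in the state $(W,q)$. Both are nondecreasing in $v$.

**Lemma 5 (Completion).** *From state $(W,q)$, some clock auction that is budget feasible at $B'$ obtains value at least $v$ with probability at least $1-Y_v(W,q)/(8B_2)$.*

*Proof.* Assume that $Y_v(W,q)$ is finite. Apply Theorem 1 to a minimizer in $X_v(W)$, and cancel if the payment exceeds $B'$. Markov's inequality gives the bound. □

The next lemma uses tensorization in the style of Maurey [22].

**Lemma 6 (Lower Tail).** *If $w_i(q_i)\le\tau$ for all $i\in W$, then in state $(W,q)$,*
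$$\Pr(X_v(W)\le x)\le\exp\Big(\frac{x-Y_v(W,q)/2}{\tau}\Big).$$

*Proof.* We may assume that $X_v(W)$ is finite. Let $z_i=w_i(u_i)/\tau\in[0,1]$. Since $g_i\le1$, its distribution function $\Phi$ satisfies $\Phi(2s)\ge\min\{1,2\Phi(s)\}$.

Let $f$ be nondecreasing and $1$-Lipschitz on $[0,1]$. With all integrals restricted to $[0,1]$,
$$f(1)-f(z_i)\le\int_{\Phi(s)>1/2}f'(s)\,ds+y,\qquad y=\int_{\Phi(s)\le1/2}f'(s)\mathbf 1_{z_i\le s}\,ds\in[0,1].$$
As $e^y\le1+2y$ on $[0,1]$,
$$\ln\mathbb Ee^{f(1)-f(z_i)}\le\int f'(s)\min\{1,2\Phi(s)\}\,ds\le\int f'(s)\Phi(2s)\,ds=f(1)-\mathbb Ef(z_i/2).$$
Thus $\mathbb Ee^{-f(z_i)}\le e^{-\mathbb Ef(z_i/2)}$.

The function $F(z)=X_v(W)/\tau$ is nondecreasing and $1$-Lipschitz in each coordinate. Averaging over other coordinates preserves these properties. Applying the inequality to one coordinate at a time gives $\mathbb Ee^{-F(z)}\le e^{-\mathbb EF(z/2)}$. Finally $F(z/2)\ge F(z)/2$, and Markov's inequality completes the proof. □

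Let $q_i^r$ be the largest $q\in\{1,\frac12,\frac14,\dots\}$ with $w_i(q)\le\tau_r$. Put
$$W_r=\{i:u_i\le q_i^r\},\qquad Y_{v,r}=Y_v(W_r,q^r),\qquad p_v=\Pr(\mathrm{OPT}_B\ge v).$$
The state $(W_r,q^r)$ is reached by posting the prices $\kappa_i(q_i^r)$. It is also the state of any imitation auction after round $r$, provided no pin has occurred. The number $Y_{v,0}$ is deterministic.

If $q_i^{r+1}\ne q_i^r$, then $w_i(q_i^{r+1})>\tau_r/4$. So in all cases $w_i(q_i^r)\le4w_i(q_i^{r+1})$. Since $w_i$ is a power function, rescaling the quantiles shows that
$$Y_{v,r}\le4Y_v(W,q)\quad\text{whenever }W\subseteq W_r\text{ and }q_i^{r+1}\le q_i\le q_i^r\text{ for }i\in W.\tag{9}$$

**Lemma 7 (Screening).** *If $Y_{v,0}>B_2$, then*
$$p_v\le2\sum_{r\ge0}e^{-2^rB_2/(3B)}\Pr(Y_{v,r}\le4B_2).$$

*Proof.* Let $S$ be a set with $c(S)\le B$ and $V(S)\ge v$ if one exists, and let $S=\emptyset$ otherwise. Run the imitation auction for $S$. Its winner set is nonempty with probability $p_v$, and its expected payment is at most $C_1Bp_v$.

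Call a run an *overrun* if it pays more than $B_1$. Call it a *success* if its winner set is nonempty and it is not an overrun. Overruns have probability at most $p_v/4$, so successes have probability at least $3p_v/4$.

Every successful run contains a pin. Let $h$ be the history just before the first pin. Given $h$, the winner set is nonempty with probability more than $\eta$. Call $h$ *good* if $\Pr(\text{success}\mid h)\ge\eta/2$. If $h$ is not good, an overrun is conditionally at least as likely as a success. Hence
$$\Pr(\text{success and }h\text{ good})\ge p_v/2.\tag{10}$$

Consider such a run, and let $(W,q)$ be the state at $h$. Success implies $X_v(W)\le B_1$. As $h$ is good, Lemma 6 with $\tau=B$ gives
$$Y_v(W,q)\le2B_1+2B\ln(2/\eta)\le3B_1.$$
Round $0$ has no tests and $Y_{v,0}>3B_1$, so the first pin occurs in a round $\rho\ge1$. By (9), $Y_{v,\rho-1}\le12B_1\le B_2$.

Let $r+1$ be the first index with $Y_{v,r+1}\le B_2$. Then $r\ge0$ and $W\subseteq W_r$. Using (9) again,
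$$B_2<Y_{v,r}\le4B_2\qquad\text{and}\qquad X_v(W_r)\le B_1.\tag{11}$$
For fixed $r$, condition on $W_r$ and apply Lemma 6 with $\tau=2^{-r}B$. Since $B_2/2-B_1\ge B_2/3$, the event (11) has probability at most $e^{-2^rB_2/(3B)}\Pr(Y_{v,r}\le4B_2)$. Sum over $r$ and compare with (10). □

**Proof of Theorem 2.** Let $M$ be the supremum of the expected value over clock auctions that are budget feasible at $B'$. We split $\mathbb E[\mathrm{OPT}_B]=\int_0^\infty p_v\,dv$ into two parts.

*Values with $Y_{v,0}>B_2$.* Fix $r$. Post the prices $\kappa_i(q_i^r)$, take the largest $v$ with $Y_{v,r}\le4B_2$, and apply Lemma 5. Buy nothing if there is no such $v$. This auction shows that
$$M\ge\tfrac12\int_0^\infty\Pr(Y_{v,r}\le4B_2)\,dv.$$
By Lemma 7 and $e^{-x}\le1/x$, this part of the integral is at most
$$4M\sum_re^{-2^rB_2/(3B)}\le24MB/B_2.$$

*Values with $Y_{v,0}\le B_2$.* Lemma 5 gives $M\ge v\,(1-Y_{v,0}/(8B_2))$, so $v\le8M/7$. For $v>M$, it also gives $Y_{v,0}\ge7B_2(v-M)/M$. By Lemma 6,
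$$p_v\le\Pr(X_v(W_0)\le B)\le\exp\Big(1-\frac{7B_2(v-M)}{2BM}\Big).$$
This part of the integral is therefore at most $M+\frac{2e}7MB/B_2$.

Adding the two parts,
$$\mathbb E[\mathrm{OPT}_B]\le M(1+25B/B_2)\le(1+\varepsilon)M.$$
The theorem is trivial if $\mathbb E[\mathrm{OPT}_B]=0$. Otherwise, some clock auction that is budget feasible at $B'$ has expected value strictly above $(1-\varepsilon)\mathbb E[\mathrm{OPT}_B]$. This remains true if it is cancelled after a sufficiently large fixed number of steps. Fixing its coins suitably makes it deterministic. It is DSIC and IR by Section 4.1. □

## C Lower Bounds

**Proof of Theorem 3.** By averaging, it suffices to consider deterministic mechanisms. With indivisible items, DSIC and IR give thresholds $\theta_i(c_{-i})$ [9]. Seller $i$ wins if $c_i<\theta_i$, loses if $c_i>\theta_i$, and is paid at least $\theta_i$ when she wins.

(a) Condition on $\sum_jc_j\le1$. Outside this event, both the mechanism and the benchmark have value $0$. Given $c_{-i}$, the cost $c_i$ is now uniform on $[0,s_i]$, where $s_i=1-\sum_{j\ne i}c_j$. So the event $0\le\theta_i-c_i\le2s_i/n$ has probability at most $2/n$, and in expectation at most two of these $n$ events occur.

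If all sellers win, then $\sum_i(\theta_i-c_i)\le1-\sum_jc_j\le\min_is_i$. At least $n/2$ of the events must then occur. Markov's inequality gives the bound $4/n$.

(b) The expected total cost is $n/(n+1)$, so $\mathbb E[\mathrm{OPT}_{10}]\ge0.9$. Since $\Pr(c_i<1/2)\ge1/2$ and $c_i$ is independent of $\theta_i$, the expected payment is at least $\frac14\sum_i\Pr(\theta_i\ge1/2)$. Consequently,
$$\Pr(\text{all win})\le\Pr(\text{all }c_i<\tfrac12)+\sum_i\Pr(\theta_i\ge\tfrac12)\Pr(c_i\ge\tfrac12)\le\frac12+\frac{4B'\ln2}n.$$

(c) The expected optimum is $\mathbb E\min(1,1/c)=(1+\ln L)/L$. By the payment identity [9] and IR, a mechanism with allocation rule $x$ pays at least $\int_0^Lx(c)\,dc$ at cost $0$. Its expected value is therefore at most $B'/L$. □
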